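\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{On the Sample Efficiency of Truncated Variance-Reduced Policy Gradient: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TSIVR-PG is a variance-reduced policy gradient method for maximizing a general utility of the occupancy measure. Zhang, Ni, Yu, Szepesv\'ari and Wang proved that it reaches an $\epsilon$-stationary policy with $\tilde\cO(\epsilon^{-3})$ samples and, under concavity and overparameterization, an $\epsilon$-optimal policy with $\tilde\cO(\epsilon^{-2})$ samples. We give a short, self-contained proof of both results. One pathwise derivative bound handles the objective, the finite horizon and all the estimators, and one ascent inequality gives both rates. The proof allows a stepsize independent of $\epsilon$. We also note that the original assumptions for global optimality, being imposed at every parameter, force the objective to be constant. Our analysis does not rely on this: it gives the $\tilde\cO(\epsilon^{-2})$ rate even when overparameterization holds only on the initial superlevel set.
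\end{abstract}

\section{Introduction}
This paper revisits the analysis of variance-reduced Policy Gradient (PG) methods for Reinforcement Learning (RL). The policies have the soft-max form
\[
\pi_\theta(a|s)=\frac{\exp\{\psi(s,a;\theta)\}}{\sum_{a'}\exp\{\psi(s,a';\theta)\}},\qquad\theta\in\RR^n,
\]
and the goal is to maximize a utility $F$ of the discounted occupancy measure:
\begin{equation}\label{eq:problem}
\max_\theta\ f(\theta):=F(\lambda(\theta)),\qquad
\lambda(\theta):=\EE_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t\,\be_{s_ta_t}\Big].
\end{equation}
Here $\be_{sa}$ is the coordinate vector of the state-action pair $(s,a)$. A linear $F$ gives the usual discounted return.

Zhang et al.\ \cite{zhang} introduced the Truncated Stochastic Incremental Variance-Reduced PG method (TSIVR-PG) for \eqref{eq:problem}. Their main theorem \cite[Theorem 5.13]{zhang} is an $\tilde\cO(\epsilon^{-2})$ sample complexity for global optimality. Its companion \cite[Theorem 5.9]{zhang} is an $\tilde\cO(\epsilon^{-3})$ sample complexity for stationarity. The proofs use twelve auxiliary results, together with a lemma from \cite{xu} on the variance of importance weights.

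\textbf{Main results.} We leave the algorithm unchanged and prove the following.
\begin{itemize}
\item Both theorems follow from four short lemmas (Theorems \ref{thm:stationary} and \ref{thm:global}). We keep the original batch sizes, horizon, truncation radius and numbers of epochs. The constants have no explicit dependence on the numbers of states, actions or parameters. Apart from calculus and elementary inequalities, we use only Doob's maximal inequality.
\item The global theorem remains true when overparameterization is assumed only on a superlevel set (Theorem \ref{thm:local}). This is not needed to recover \cite{zhang}. We include it because the original hypothesis admits only constant objectives (Proposition \ref{prop:constant}).
\end{itemize}

\textbf{Technical contribution.} There are three simplifications.
\begin{itemize}
\item The occupancy measure, its tail and its importance sampling estimator are all nonnegative combinations of history probabilities. A single derivative bound therefore applies to all of them, on every sample path. No Q-function, policy gradient theorem or estimate of the variance of an importance weight is needed.
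\item The two recursions of the algorithm then have increments bounded by multiples of the step lengths. The same martingale estimate controls both, with constants that do not grow with the horizon.
\item We use one ascent inequality, linear in $\|\nabla f\|$ and containing a free parameter. Two choices of this parameter give the two theorems. It replaces the gradient mapping, the lemma converting that mapping back to the gradient, and the separate trust-region argument for global optimality.
\end{itemize}

\section{Related Works}
The closest work is \cite{zhang}, and we know of no other analysis of TSIVR-PG itself. We retain four of its ideas: the truncated step bounds the importance weights; the gradient estimator is compared with a target that uses the previous quasi-reward; the first quasi-reward of an epoch is compared with its population value; and the global recursion is summed with geometric weights.

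Later works reach comparable rates with other algorithms. Barakat, Fatkhullin and He \cite{barakat} give a single-loop normalized method for general utilities. Their analysis uses a bound on the variance of the importance weights whose constant grows with the horizon. For cumulative rewards, defensive importance sampling gives the stationarity rate \cite{paczolay} and, under gradient domination, the global rate \cite{cesani}. In stochastic optimization, \cite{kl} obtains the rate $\epsilon^{-2}$ under gradient domination, assuming average smoothness of the oracle.

Our other ingredients also have precedents. Tang and Abbeel \cite{tang} view the PG estimator as the derivative of an importance sampling estimator. The formula for the Hessian of a trajectory probability underlies Hessian-aided PG \cite{shen}. The martingale estimate is that of SARAH and SPIDER \cite{sarah,spider}. Progress inequalities that are linear in the gradient norm appear in the analysis of the normalized steps of SPIDER. Lemma \ref{lem:domination} is a pointwise version of the implication from hidden convexity to gradient domination in \cite[Proposition 2]{hidden}.

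It was recently observed that gradient domination on all of $\RR^n$ can force a function to be constant; see \cite[Theorem 2.1]{masiha} and, with an application to Fisher-non-degenerate policies, \cite[Theorem 3.5]{naskar}. Proposition \ref{prop:constant} applies this observation to the assumptions of \cite{zhang}. The remedy of restricting the hypothesis to the initial level set is also used in \cite{masiha}.

\section{Problem Formulation}
We fix an MDP with finite state and action spaces $\cS$ and $\cA$, an initial distribution, and a discount factor $\gamma\in(0,1)$. The utility $F$ is defined on $\RR^{\cS\times\cA}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\nabla\Lambda$ for the Jacobian of a vector-valued map $\Lambda$, and $\rms{X}:=(\EE\|X\|^2)^{1/2}$. The following conditions, taken from \cite[Assumptions 5.1 and 5.2]{zhang}, are in force throughout.

\begin{assumption}\label{as:smooth}
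Each $\psi(s,a;\cdot)$ is twice differentiable and $F$ is differentiable. There are positive constants $\ell_\psi,L_\psi,\ell,L_\lambda$ such that, for all arguments,
\[
\|\nabla_\theta\psi\|\le\ell_\psi,\quad\|\nabla^2_\theta\psi\|\le L_\psi,\quad
\|\nabla F\|_\infty\le\ell,\quad
\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|.
\]
\end{assumption}
Since $\|\lambda(\theta)\|_1=(1-\gamma)^{-1}$, the function $f$ is bounded. We denote the optimality gap by $\Delta(\theta):=\sup f-f(\theta)$.

\section{The TSIVR-PG Algorithm}
\subsection{Off-Policy Estimators}
Let $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ be a trajectory sampled under $\pi_{\theta'}$. We regard its off-policy occupancy estimator as a function of the target parameter $\theta$:
\[
\Lambda_\tau(\theta):=\sum_{t=0}^{H-1}\gamma^t\,\omega_t(\theta)\,\be_{s_ta_t},\qquad
\omega_t(\theta):=\prod_{u=0}^t\frac{\pi_\theta(a_u|s_u)}{\pi_{\theta'}(a_u|s_u)}.
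\]
The behavioral parameter $\theta'$ is attached to $\tau$ and is held fixed when we differentiate. For a quasi-reward $r\in\RR^{\cS\times\cA}$,
\[
\nabla\Lambda_\tau(\theta)^\top r=\sum_{t=0}^{H-1}\gamma^t\,\omega_t(\theta)\,r(s_t,a_t)\sum_{u=0}^t\nabla\log\pi_\theta(a_u|s_u),
\]
which is exactly the off-policy PG estimator of \cite{zhang}.

\subsection{The Iteration and Its Parameters}
The method starts at $\tilde\theta_0$, and we put $\Delta_0:=\Delta(\tilde\theta_0)$. Epoch $i=1,\dots,T$ runs from $\theta^i_0=\tilde\theta_{i-1}$ to $\tilde\theta_i=\theta^i_m$. We omit $i$ when working within one epoch. Iteration $j=0,\dots,m-1$ draws a batch $\cB_j$ of independent length-$H$ trajectories under $\pi_{\theta_j}$. The first batch has size $N$ and gives
\[
\lambda_0=\frac1N\sum_{\tau\in\cB_0}\Lambda_\tau(\theta_0),\qquad r_{-1}=r_0=\nabla F(\lambda_0),\qquad
g_0=\frac1N\sum_{\tau\in\cB_0}\nabla\Lambda_\tau(\theta_0)^\top r_0.
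\]
The later batches have size $B$ and give
\begin{align}
\lambda_j&=\lambda_{j-1}+\frac1B\sum_{\tau\in\cB_j}\big[\Lambda_\tau(\theta_j)-\Lambda_\tau(\theta_{j-1})\big],\qquad r_j=\nabla F(\lambda_j),\label{eq:rec-lambda}\\
g_j&=g_{j-1}+\frac1B\sum_{\tau\in\cB_j}\big[\nabla\Lambda_\tau(\theta_j)^\top r_{j-1}-\nabla\Lambda_\tau(\theta_{j-1})^\top r_{j-2}\big].\label{eq:rec-g}
\end{align}
Each iteration ends with the truncated step
\[
\theta_{j+1}=\theta_j+\min\{\eta,\ \delta/\|g_j\|\}\,g_j.
\]
For a target accuracy $\epsilon$, we use the parameters of \cite{zhang}, with the integer ones rounded up:
\begin{equation}\label{eq:parameters}
H=\Big\lceil\frac{2\log(1/\epsilon)}{1-\gamma}\Big\rceil,\qquad\delta=\frac1{2H\ell_\psi},\qquad B=m=\lceil\epsilon^{-1}\rceil,\qquad N=\lceil\epsilon^{-2}\rceil.
\end{equation}

\section{Sample Efficiency of TSIVR-PG}
Define
\[
b_0(t)=1,\qquad b_1(t)=2\ell_\psi(t+1),\qquad b_2(t)=b_1(t)^2+(2L_\psi+\ell_\psi^2)(t+1),
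\]
and the following constants, none of which depends on $\epsilon$:
\[
K_k=\sum_{t\ge0}\gamma^tb_k(t),\qquad L=\ell K_2+L_\lambda K_1^2,\qquad\sigma=3\ell K_1+7L_\lambda K_0K_1.
\]
From now on we assume \eqref{eq:parameters} and
\begin{equation}\label{eq:standing}
0<\eta\le\frac1{200L},\qquad\epsilon\le\frac12,\qquad(H+1)^2\gamma^H\le\epsilon.
\end{equation}
The last condition holds for all small $\epsilon$, because $\gamma^H\le\epsilon^2$ and $H=\cO(\log(1/\epsilon))$. So does any condition of the form $C\epsilon\le\delta$ with $C$ bounded.

\subsection{Convergence to Stationary Points}
Call a map $\Lambda:\RR^n\to\RR^{\cS\times\cA}$ \emph{$c$-regular at $\theta$} if
\[
\big\|\nabla_\theta^k\langle r,\Lambda(\theta)\rangle\big\|\le cK_k\|r\|_\infty\qquad\text{for all $r$ and for $k=0,1,2$.}
\]
The case $k=0$ gives $\|\Lambda(\theta)\|\le\|\Lambda(\theta)\|_1\le cK_0$. If $\Lambda$ is $c$-regular along the segment from $\theta$ to $\theta'$, the mean value inequality gives
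\begin{equation}\label{eq:lipschitz}
\begin{split}
\|\Lambda(\theta)-\Lambda(\theta')\|&\le cK_1\|\theta-\theta'\|,\\
\|[\nabla\Lambda(\theta)-\nabla\Lambda(\theta')]^\top r\|&\le cK_2\|r\|_\infty\|\theta-\theta'\|.
\end{split}
\end{equation}
Let $\lambda_H$ be the part of the series in \eqref{eq:problem} with $t<H$. The first lemma contains everything we need about the MDP.

\begin{lemma}\label{lem:regular}
{\bf(i).} At every point, $\lambda$ and $\lambda_H$ are $1$-regular and $\lambda-\lambda_H$ is $\epsilon$-regular.\\
{\bf(ii).} Let $\tau$ be sampled under $\pi_{\theta'}$. Then $\EE\Lambda_\tau=\lambda_H$ and $\EE\nabla\Lambda_\tau=\nabla\lambda_H$. Every realization of $\Lambda_\tau$ is $1$-regular at $\theta'$ and $3$-regular within distance $\delta$ of $\theta'$.\\
{\bf(iii).} The function $f$ is $\ell K_1$-Lipschitz and $\nabla f$ is $L$-Lipschitz.
\end{lemma}

Within an epoch, denote the gradient errors and the steps by
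\[
e_j:=g_j-\nabla f(\theta_j),\qquad d_0:=0,\qquad d_j:=\theta_j-\theta_{j-1},\qquad D^2:=\sum_{j=1}^m\EE\|d_j\|^2.
\]
Since $\|d_j\|\le\delta$, Lemma \ref{lem:regular}(ii) covers every estimator that the algorithm evaluates. This lets us bound the errors in terms of the steps.

\begin{lemma}\label{lem:error}
For each epoch there is a random variable $M\ge0$ such that
\[
\|e_j\|\le M+3L\|d_j\|\quad(0\le j<m),\qquad\rms{M}\le\sigma\epsilon+\frac{12LD}{\sqrt m}.
\]
\end{lemma}

Long steps thus cause errors, but they also increase $f$. The next lemma shows that the increase is the larger effect.

\begin{lemma}\label{lem:ascent}
Let $\zeta_j:=2\eta\|e_j\|^2-\|d_{j+1}\|^2/(5\eta)$. For every $\alpha\in[0,\delta/2]$,
\begin{equation}\label{eq:ascent}
\Delta(\theta_{j+1})\le\Delta(\theta_j)-\alpha\|\nabla f(\theta_j)\|+\frac{\alpha^2}\eta+\zeta_j.
\end{equation}
Moreover, for any numbers $w_0,\dots,w_{m-1}\in[\frac14,1]$,
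\begin{equation}\label{eq:cancel}
\sum_{j=0}^{m-1}w_j\,\EE\zeta_j\le4\eta\sigma^2m\epsilon^2-\frac{D^2}{40\eta}.
\end{equation}
\end{lemma}

Taking $\alpha=\sqrt\eta\,\epsilon$ and equal weights gives the first theorem.

\begin{theorem}\label{thm:stationary}
Let $T=\lceil\epsilon^{-1}\rceil$ and $2\sqrt\eta\,\epsilon\le\delta$. If $\theta_{out}$ is drawn uniformly from the iterates $\theta_j^i$, $1\le i\le T$, $0\le j<m$, then
\[
\EE\|\nabla f(\theta_{out})\|\le\big(\Delta_0+1+4\eta\sigma^2\big)\frac{\epsilon}{\sqrt\eta}.
\]
The algorithm uses $T(N+(m-1)B)H=\tilde\cO(\epsilon^{-3})$ samples.
\end{theorem}
The gradient mapping of \cite{zhang} has norm $\min\{\|\nabla f\|,\delta/\eta\}$, so it satisfies the same bound.

\subsection{Convergence to Global Optimality}
We state the hidden convexity hypothesis relative to a set $\Theta\subseteq\RR^n$.

\begin{assumption}\label{as:hidden}
$F$ is concave and $f$ has a maximizer $\theta^*$. There is a constant $\ell_{\rm inv}>0$ such that, for each $\theta\in\Theta$ and all sufficiently small $t>0$, some parameter $\theta^{(t)}$ satisfies
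\[
\lambda(\theta^{(t)})=(1-t)\lambda(\theta)+t\lambda(\theta^*),\qquad
\|\theta^{(t)}-\theta\|\le\ell_{\rm inv}\|\lambda(\theta^{(t)})-\lambda(\theta)\|.
\]
\end{assumption}
In \cite[Assumptions 5.10 and 5.11]{zhang}, $F$ is concave and $\lambda$ has a local inverse through every $\theta$. These inverses share one Lipschitz constant, and their domains contain the above mixtures for all $t\le\bar\epsilon$. Applying the local inverse to the mixture gives Assumption \ref{as:hidden} with $\Theta=\RR^n$.

\begin{lemma}\label{lem:domination}
Under Assumption \ref{as:hidden}, $\Delta(\theta)\le\kappa\|\nabla f(\theta)\|$ for all $\theta\in\Theta$, where $\kappa=2\ell_{\rm inv}K_0$.
\end{lemma}

Taking $\alpha=\kappa\epsilon$ and geometric weights in Lemma \ref{lem:ascent} gives the main theorem.

\begin{theorem}\label{thm:global}
Let $T=\lceil\log_2\epsilon^{-1}\rceil$. Let $\kappa>0$ and $\beta\ge0$ satisfy $2\kappa\epsilon\le\delta$ and
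\begin{equation}\label{eq:along}
\EE\Delta(\theta_j^i)\le\kappa\,\EE\|\nabla f(\theta_j^i)\|+\beta\qquad(1\le i\le T,\ 0\le j<m).
\end{equation}
Then, with $T(N+(m-1)B)H=\tilde\cO(\epsilon^{-2})$ samples,
\[
\EE\Delta(\tilde\theta_T)\le\beta+\Big(\Delta_0+\frac{4\kappa^2}\eta+16\eta\sigma^2\Big)\epsilon.
\]
In particular, under the assumptions of \cite[Theorem 5.13]{zhang}, condition \eqref{eq:along} holds with $\kappa=2\ell_{\rm inv}K_0$ and $\beta=0$.
\end{theorem}

\textbf{Recovering the original statements.} The stepsizes in both theorems of \cite{zhang} are at most $L_\theta/(2C_4)$ in the notation of that paper. There $L_\theta$ is independent of $\epsilon$, while $C_4$ is a positive constant times $H$ \cite[Appendix F.2]{zhang}. These stepsizes therefore satisfy \eqref{eq:standing} for all small $\epsilon$. For $\epsilon$ bounded away from zero, the $\cO(\epsilon)$ claims are immediate because $f$ and $\nabla f$ are bounded. The factors $\eta^{-1/2}$ and $\eta^{-1}$ in our bounds also occur in \cite[Appendices G and I]{zhang}, where they are absorbed into the $\cO(\cdot)$. Hence Theorems \ref{thm:stationary} and \ref{thm:global} contain both original theorems. They also allow the fixed stepsize $\eta=1/(200L)$, for which these factors do not grow with $\log(1/\epsilon)$.

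\subsection{Overparameterization on a Superlevel Set}
The choice $\Theta=\RR^n$ is more restrictive than it appears.

\begin{proposition}\label{prop:constant}
If Assumption \ref{as:hidden} holds with $\Theta=\RR^n$, then $f$ is constant.
\end{proposition}
This gives a second proof of the literal statement of \cite[Theorem 5.13]{zhang}, since the gap is then identically zero. That proof says nothing about the algorithm. Theorem \ref{thm:global}, by contrast, asks for gradient domination only along the run, and so it gives the same conclusion under a hypothesis that nonconstant objectives can satisfy.

\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{as:hidden} holds on $\Theta=\{\theta:\Delta(\theta)\le\rho\}$, where $\rho>0$ and $\rho\ge\Delta_0$. Let $T=\lceil\log_2\epsilon^{-1}\rceil$. Then \eqref{eq:along} holds with $\kappa=2\ell_{\rm inv}K_0$ and $\beta=\cO(\epsilon)$ as $\epsilon\to0$. Consequently $\EE\Delta(\tilde\theta_T)=\cO(\epsilon/\eta)$, with a constant independent of $\epsilon$ and $\eta$.
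\end{theorem}

\begin{example}
Take one state, two actions with logits $\theta\in\RR$ and $0$, and the concave utility $F(x,y)=-\log\cosh(x-y)$. Then $f(\theta)=-\log\cosh(K_0\tanh(\theta/2))$ and $\theta^*=0$. For any $\tilde\theta_0\ne0$ and $\rho=\Delta_0$, we have $\Theta=[-|\tilde\theta_0|,|\tilde\theta_0|]$. The map $\lambda$ sends $\Theta$ onto a segment and has a Lipschitz inverse there, so Theorem \ref{thm:local} applies.
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:regular}}
\begin{proof}
With means and covariances taken over an action drawn from $\pi_\theta(\cdot|s)$,
\[
\nabla\log\pi_\theta=\nabla\psi-\EE\nabla\psi,\qquad
\nabla^2\log\pi_\theta=\nabla^2\psi-\EE\nabla^2\psi-\mathrm{Cov}(\nabla\psi).
\]
These have norms at most $2\ell_\psi$ and $2L_\psi+\ell_\psi^2$. Let $\cH_t$ be the finite set of histories $h=(s_0,a_0,\dots,s_t,a_t)$ whose probability $p_\theta(h)$ is positive. This set does not depend on $\theta$, and $\log p_\theta(h)$ is a constant plus $t+1$ terms $\log\pi_\theta(a_u|s_u)$. The identities $\nabla p=p\,\nabla\log p$ and $\nabla^2p=p\,[(\nabla\log p)(\nabla\log p)^\top+\nabla^2\log p]$ therefore give
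\[
\|\nabla^kp_\theta(h)\|\le b_k(t)\,p_\theta(h)\qquad(h\in\cH_t,\ k=0,1,2).
\]
Each map in (i) and (ii) has the form
\[
\Lambda(\theta)=\sum_{t\ge0}\gamma^t\sum_{h\in\cH_t}c(h)\,p_\theta(h)\,\be_{s_ta_t},
\]
with coefficients $c(h)\ge0$ that do not depend on $\theta$. Differentiating termwise,
\begin{equation}\label{eq:master}
\big\|\nabla^k\langle r,\Lambda(\theta)\rangle\big\|\le\|r\|_\infty\sum_{t\ge0}\gamma^tb_k(t)\,\mu_t,\qquad\mu_t:=\sum_{h\in\cH_t}c(h)\,p_\theta(h).
\end{equation}
Termwise differentiation is valid because in (i) we have $\mu_t\le1$, so the differentiated series converge uniformly, and in (ii) the sum is finite.

{\bf Proof of (i).} For $\lambda$, $\lambda_H$ and $\lambda-\lambda_H$, both $c(h)$ and $\mu_t$ equal $1$, $\mathbf 1_{\{t<H\}}$ and $\mathbf 1_{\{t\ge H\}}$, respectively. The first two claims follow from \eqref{eq:master}. For the third, $b_k(t+H)\le(H+1)^2b_k(t)$ gives $\sum_{t\ge H}\gamma^tb_k(t)\le(H+1)^2\gamma^HK_k\le\epsilon K_k$.

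{\bf Proof of (ii).} Here $c(h)=\mathbf 1_{\{h\text{ is a prefix of }\tau\}}/p_{\theta'}(h)$. Its mean is $\mathbf 1_{\{t<H\}}$, which proves both expectation identities. Also $\mu_t=\omega_t(\theta)$ for $t<H$, and $\mu_t=0$ otherwise. The function $\log\omega_t$ vanishes at $\theta'$ and has Lipschitz constant $b_1(t)\le2\ell_\psi H=1/\delta$. Thus $\mu_t\le1$ at $\theta'$, and $\mu_t\le\exp(1)<3$ within distance $\delta$ of $\theta'$.

{\bf Proof of (iii).} We have $\nabla f=\nabla\lambda^\top\nabla F(\lambda)$, so $\|\nabla f\|\le\ell K_1$. Changing the two factors one at a time and using \eqref{eq:lipschitz} gives the Lipschitz constant $K_2\ell+K_1\cdot L_\lambda K_1=L$.
\end{proof}

\section{Proof of Lemma \ref{lem:error}}
\begin{proof}
Both \eqref{eq:rec-lambda} and \eqref{eq:rec-g} have the form $x_j=x_{j-1}+B^{-1}\sum_{\tau\in\cB_j}Z_j(\tau)$. Given all earlier batches, the $Z_j(\tau)$ are independent. Suppose that they have conditional mean $y_j-y_{j-1}$ and norm at most $z_j$. Then $x_j-y_j$ is a martingale whose increments have second moments at most $\EE z_j^2/B$. Doob's inequality states that $\rms{\max_{j<m}\|X_j\|}\le2\rms{X_{m-1}}$ for any square-integrable martingale $(X_j)$. Since martingale increments are orthogonal to each other and to the initial value, and $B=m$, we obtain
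\begin{equation}\label{eq:martingale}
\Big\|\max_{j<m}\|x_j-y_j\|\Big\|_{L^2}\le2\rms{x_0-y_0}+\frac2{\sqrt m}\Big(\sum_{j=1}^{m-1}\EE z_j^2\Big)^{1/2}.
\end{equation}
We apply this twice. The conditional means and the norm bounds come from Lemma \ref{lem:regular} and \eqref{eq:lipschitz}.

\textbf{Step 1. The occupancy recursion.} Take $y_j=\lambda_H(\theta_j)$ and $z_j=3K_1\|d_j\|$. Given $\theta_0$, the vector $\lambda_0$ averages $N\ge\epsilon^{-2}$ independent vectors with mean $y_0$ and norm at most $K_0$. Hence $\rms{\lambda_0-y_0}\le K_0\epsilon$, and \eqref{eq:martingale} gives
\[
U:=\max_{j<m}\|\lambda_j-\lambda_H(\theta_j)\|,\qquad\rms{U}\le2K_0\epsilon+\frac{6K_1D}{\sqrt m}.
\]
The bound $\|\lambda_j-\lambda_{j-1}\|\le z_j$ and the convention $r_{-1}=r_0$ also give
\begin{equation}\label{eq:reward}
\|r_j-r_{j-1}\|_\infty\le3L_\lambda K_1\|d_j\|\qquad(0\le j<m).
\end{equation}

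\textbf{Step 2. The gradient recursion.} Put $J_j=\nabla\lambda_H(\theta_j)$ and take $y_j=J_j^\top r_{j-1}$. For $j\ge1$, the vectors $r_{j-1}$ and $r_{j-2}$ are known before $\cB_j$ is drawn, so $Z_j(\tau)$ has conditional mean $y_j-y_{j-1}$. Write
\[
Z_j(\tau)=\nabla\Lambda_\tau(\theta_j)^\top(r_{j-1}-r_{j-2})+[\nabla\Lambda_\tau(\theta_j)-\nabla\Lambda_\tau(\theta_{j-1})]^\top r_{j-2}.
\]
By \eqref{eq:reward}, we may take $z_j=3L_\lambda K_1^2\|d_{j-1}\|+3\ell K_2\|d_j\|$. Minkowski's inequality then gives $(\sum_j\EE z_j^2)^{1/2}\le3LD$.

At $j=0$, the quasi-reward depends on the current batch. Let $\bar r=\nabla F(\lambda_H(\theta_0))$ and $A=N^{-1}\sum_{\tau\in\cB_0}\nabla\Lambda_\tau(\theta_0)-J_0$, so that
\[
g_0-y_0=A^\top\bar r+A^\top(r_0-\bar r).
\]
Given $\theta_0$, the first term is an average of $N$ independent vectors of norm at most $\ell K_1$, minus its mean. The second has norm at most $2K_1L_\lambda\|\lambda_0-\lambda_H(\theta_0)\|$. Thus $\rms{g_0-y_0}\le(\ell K_1+2L_\lambda K_0K_1)\epsilon$, and \eqref{eq:martingale} gives
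\[
V:=\max_{j<m}\|g_j-J_j^\top r_{j-1}\|,\qquad\rms{V}\le(2\ell K_1+4L_\lambda K_0K_1)\epsilon+\frac{6LD}{\sqrt m}.
\]

\textbf{Step 3. The total error.} With $r_j^*=\nabla F(\lambda(\theta_j))$,
\[
e_j=(g_j-J_j^\top r_{j-1})+J_j^\top(r_{j-1}-r_j)+J_j^\top(r_j-r_j^*)+[J_j-\nabla\lambda(\theta_j)]^\top r_j^*.
\]
By \eqref{eq:reward} and Lemma \ref{lem:regular}(i), the four terms have norms at most $V$, $3L\|d_j\|$, $L_\lambda K_1(U+K_0\epsilon)$ and $\ell K_1\epsilon$. Set $M=V+L_\lambda K_1(U+K_0\epsilon)+\ell K_1\epsilon$. Steps 1 and 2, together with $L_\lambda K_1^2\le L$, give $\rms{M}\le\sigma\epsilon+12LD/\sqrt m$.
\end{proof}

\section{Proof of Lemma \ref{lem:ascent}}
\begin{proof}
The step $d_{j+1}$ points along $g_j$ and has length $x=\min\{\eta\|g_j\|,\delta\}$. By smoothness,
\begin{equation}\label{eq:raw}
f(\theta_{j+1})-f(\theta_j)\ge x\|g_j\|-x\|e_j\|-\tfrac L2x^2.
\end{equation}
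We have both $x\|g_j\|\ge x^2/\eta$ and $x\|g_j\|\ge2\alpha\|g_j\|-\alpha^2/\eta$. The latter follows from $\delta\ge2\alpha$ if $x=\delta$, and from $(\eta\|g_j\|-\alpha)^2\ge0$ otherwise. Average these two bounds and use $\|g_j\|\ge\|\nabla f(\theta_j)\|-\|e_j\|$ to get
\[
f(\theta_{j+1})-f(\theta_j)\ge\alpha\|\nabla f(\theta_j)\|-\frac{\alpha^2}{2\eta}+\Big(\frac1{2\eta}-\frac L2\Big)x^2-(\alpha+x)\|e_j\|.
\]
Now $(\alpha+x)\|e_j\|\le\frac{\alpha^2+x^2}{4\eta}+2\eta\|e_j\|^2$ and $\frac1{4\eta}-\frac L2\ge\frac1{5\eta}$. This proves \eqref{eq:ascent}.

Lemma \ref{lem:error} and Minkowski's inequality give $(\sum_{j<m}\EE\|e_j\|^2)^{1/2}\le\sqrt m\,\sigma\epsilon+15LD$. Since $\frac14\le w_j\le1$,
\[
\sum_{j<m}w_j\,\EE\zeta_j\le2\eta\big(2m\sigma^2\epsilon^2+450L^2D^2\big)-\frac{D^2}{20\eta}.
\]
As $900\eta^2L^2\le\frac1{40}$ by \eqref{eq:standing}, this proves \eqref{eq:cancel}.
\end{proof}

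\section{Proof of Theorem \ref{thm:stationary}}
\begin{proof}
Let $D_i$ be the value of $D$ in epoch $i$. Sum the expectation of \eqref{eq:ascent} over all iterations, and use $\Delta\ge0$ and \eqref{eq:cancel} with $w_j=1$. For every $T$ and every $\alpha\in[0,\delta/2]$, this gives
\begin{equation}\label{eq:sum}
\alpha\sum_{i=1}^T\sum_{j<m}\EE\|\nabla f(\theta_j^i)\|+\frac1{40\eta}\sum_{i=1}^TD_i^2\le\Delta_0+Tm\Big(\frac{\alpha^2}\eta+4\eta\sigma^2\epsilon^2\Big).
\end{equation}
Take $\alpha=\sqrt\eta\,\epsilon$, divide by $\alpha Tm$, and use $Tm\ge\epsilon^{-2}$.
\end{proof}

\section{Proof of Lemma \ref{lem:domination}}
\begin{proof}
We have $\|\theta^{(t)}-\theta\|\le\ell_{\rm inv}\,t\,\|\lambda(\theta^*)-\lambda(\theta)\|\le\kappa t$. Concavity of $F$ and smoothness of $f$ give
\[
t\,\Delta(\theta)\le f(\theta^{(t)})-f(\theta)\le\kappa t\,\|\nabla f(\theta)\|+\tfrac L2\kappa^2t^2.
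\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}
\begin{proof}
Fix an epoch and put $v_j=\EE\Delta(\theta_j)-\beta$. By \eqref{eq:along} and \eqref{eq:ascent} with $\alpha=\kappa\epsilon$,
\[
v_{j+1}\le(1-\epsilon)v_j+\frac{\kappa^2\epsilon^2}\eta+\EE\zeta_j.
\]
Multiply by $w_j=(1-\epsilon)^{m-1-j}$ and sum over $j<m$. Since $1\ge w_j\ge(1-\epsilon)^{1/\epsilon}\ge\frac14$, inequality \eqref{eq:cancel} applies. Using $m\epsilon\le2$, we get
\[
v_m\le q\,v_0+\Big(\frac{2\kappa^2}\eta+8\eta\sigma^2\Big)\epsilon,\qquad q:=(1-\epsilon)^m\in(0,\tfrac12].
\]
Iterate this over the $T$ epochs. The bound follows from $q^T(\Delta_0-\beta)\le\epsilon\Delta_0$ and $\sum_{i\ge0}q^i\le2$. The last assertion of the theorem is Lemma \ref{lem:domination} with $\Theta=\RR^n$.
\end{proof}

\section{Proof of Proposition \ref{prop:constant}}
\begin{proof}
By smoothness, $\inf f\le f(\theta-\nabla f(\theta)/L)\le f(\theta)-\|\nabla f(\theta)\|^2/(2L)$. Along any sequence on which $f$ tends to its finite infimum, $\nabla f$ therefore tends to $0$. By Lemma \ref{lem:domination}, $f$ tends to its supremum along the same sequence. Hence $\inf f=\sup f$.
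\end{proof}

\section{Proof of Theorem \ref{thm:local}}
\begin{proof}
The run starts in $\Theta$. Let $\mathcal E$ be the event that some iterate lies outside $\Theta$. By Lemma \ref{lem:domination}, condition \eqref{eq:along} holds with $\beta=(\sup f-\inf f)\,\PP(\mathcal E)$. It remains to show that $\PP(\mathcal E)=\cO(\epsilon)$.

Let $M_i$ be the variable of Lemma \ref{lem:error} for epoch $i$. On $\mathcal E$, some epoch $i$ contains a step with $\Delta(\theta_j)\le\rho<\Delta(\theta_{j+1})$. This step decreases $f$, so \eqref{eq:raw} forces $\|g_j\|\le\|e_j\|+L\delta/2$. Thus
\[
\|\nabla f(\theta_j)\|\le2\|e_j\|+L\delta/2\le2M_i+7L\delta.
\]
Lemma \ref{lem:regular}(iii) and Lemma \ref{lem:domination} now give
\[
\rho<\Delta(\theta_j)+\ell K_1\delta\le2\kappa M_i+(7\kappa L+\ell K_1)\delta.
\]
Since $\delta\to0$ as $\epsilon\to0$, this implies $M_i>\rho/(4\kappa)$ for all small $\epsilon$. By the union bound, Markov's inequality and Lemma \ref{lem:error},
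\[
\PP(\mathcal E)\le\frac{16\kappa^2}{\rho^2}\sum_{i=1}^T\EE M_i^2
\le\frac{16\kappa^2}{\rho^2}\Big(2\sigma^2T\epsilon^2+288L^2\epsilon\sum_{i=1}^TD_i^2\Big).
\]
Finally, \eqref{eq:sum} with $\alpha=0$ gives $\sum_iD_i^2\le40\eta(\Delta_0+8\eta\sigma^2T\epsilon)$. Both $\eta$ and $T\epsilon$ are bounded, so $\PP(\mathcal E)=\cO(\epsilon)$ uniformly in $\eta$. Theorem \ref{thm:global} completes the proof.
\end{proof}

\end{document}
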